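\documentclass[11pt]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\sB}{\mathcal B}
\newcommand{\sE}{\mathcal E}
\newcommand{\sM}{\mathcal M}
\newcommand{\sP}{\mathcal P}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\begin{document}
\title[The decreasing coupling without moments]{The decreasing supermartingale coupling without moment assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
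Bayraktar, Deng and Norgilas (Supermartingale shadow couplings: the decreasing case, Bernoulli, 2024) proved a Brenier-type theorem for integrable laws in convex-decreasing order: the decreasing supermartingale coupling of Nutz and Stebegg is described by two explicit functions. We remove the integrability assumption. If two laws on the line admit any supermartingale coupling, then exactly one such coupling has the monotone support that defines the decreasing coupling. It is again described by two explicit functions, and its distribution function is given by a min-max formula. The corresponding statement for the increasing coupling is false, and we determine exactly which lifts always produce a supermartingale.

We also extend the Wasserstein stability of the shadow measure to all $L^p$ distances between distribution functions, with optimal constants. The decreasing coupling is shown to be Lipschitz in the Kolmogorov distance, and its two-point kernels converge outside a countable set whenever the marginals converge weakly.
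\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Brenier's theorem \cite{Brenier} identifies the optimal transport map for the quadratic cost as the gradient of a convex function. The optimisation problem calls for second moments, but its solution does not. McCann \cite{McCann} showed that any two probability measures have a coupling with cyclically monotone support, and that it is unique under a regularity condition on the first measure. On the line this is the quantile coupling of $\mu$ and $\nu$, whose distribution function is $F_\mu(x)\wedge F_\nu(y)$. The present paper takes the same step for supermartingale transport.

In martingale optimal transport the role of the quantile coupling is played by the left-curtain coupling of Beiglb\"ock and Juillet \cite{BJ16}. It sends each restriction $\eta=\mu|_{(-\infty,x]}$ to its \emph{shadow} $S^\nu(\eta)$, the least dispersed part of $\nu$ that $\eta$ can reach. Explicit constructions are due to Henry-Labord\`ere and Touzi \cite{HLT} and to Hobson and Norgilas \cite{HN}. Juillet \cite{Juillet} proved that shadows are Lipschitz in the Wasserstein distance $W$ of order one, and Beiglb\"ock et al.\ \cite{BHN} expressed them through a convex hull. Other ways of exhausting $\mu$, called lifts, lead to the shadow couplings of \cite{BJ21}.

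In the set $\Pi_S(\mu,\nu)$ of supermartingale couplings, Nutz and Stebegg \cite{NS} found two canonical elements, the increasing coupling $\pi^I$ and the decreasing coupling $\pi^D$. Each is characterised by the monotonicity of its support, by a minimality property, and by optimality. Bayraktar, Deng and Norgilas constructed $\pi^I$ in \cite{BDN1} and $\pi^D$ in \cite{BDN}. The main theorem of the latter paper \cite[Theorem 6.1]{BDN} concerns integrable laws in convex-decreasing order. It states that $\pi^D$ sends the quantile $G_\mu(1-u)$ to at most two points $R(u)$ and $S(u)$, which can be read from the convex hull of a potential. The proof goes through the estimate
\begin{equation}\label{eq:old}
W\big(S^\nu(\eta),S^{\nu'}(\eta')\big)\le W(\eta,\eta')+2W(\nu,\nu')
\end{equation}
and the existence of a supermartingale shadow coupling for every lift \cite[Theorems 3.1 and 4.1]{BDN}.

Several extensions have appeared since. Bayraktar and Norgilas \cite{BN} defined shadows and shadow couplings for integrable laws that are not ordered. Jourdain and Pammer \cite{JP} proved that martingale shadow couplings are stable under Wasserstein convergence, and Deng et al.\ \cite{DGN} studied the stability of supermartingale transport problems. All of these works assume first moments. Without that assumption, C\^ot\'e and Wang \cite{CW} analysed the convex order, and C\^ot\'e, Hu and Wang \cite{CHW} extended Strassen's theorem \cite{Strassen} by extracting integrable portions of the marginals and applying the classical result to them. In view of \cite{CHW} we claim no novelty for the mere existence of a supermartingale coupling. Our subject is the canonical one.

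Without first moments the potentials may be identically infinite, and the convex-decreasing order is no longer antisymmetric. Nor does the supermartingale property pass to the limit from truncated marginals, and for $\pi^I$ it is in fact lost. For instance, let $-X$ have the Pareto law of index one, and let $\mu$ and $\nu$ be the laws of $X$ and $X/2$. Then $\Pi_S(\mu,\nu)$ is non-empty but contains no increasing coupling (Example \ref{ex:pareto}). We show that this never happens for the decreasing coupling.

Our method is to work with distribution functions. The convex hull formula of \cite{BHN,BDN1,BN} says that the distribution function of $\nu-S^\nu(\eta)$ is the isotonic regression of $F_\nu-F_\eta$, and this makes sense for all finite measures. We compute how the regression varies along a curve of data (Proposition \ref{prop:var}). Along a segment the formula gives stability, and along a lift it gives the transition kernel. No approximation by atomic measures is needed.

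The main result is Theorem \ref{thm:main} in Section \ref{sec:main}. For \emph{all} Borel probability measures with $\Pi_S(\mu,\nu)\neq\emptyset$, exactly one element of $\Pi_S(\mu,\nu)$ has the monotone support of a decreasing coupling. It is also the unique minimal element, it is described by two explicit functions, and
\begin{equation}\label{eq:cdf}
\pi^D\big((-\infty,z]\times(-\infty,y]\big)
=\inf_{b>y}\,\sup_{a\le y}\,\frac1{b-a}\int_a^b\Big(F_\nu(k)-\big(F_\mu(k)-F_\mu(z)\big)^+\Big)dk .
\end{equation}
The other sections strengthen the remaining results of \cite{BDN}. Section \ref{sec:shadow} shows that \eqref{eq:old} is the case $p=1$ of a sharp $L^p$ inequality (Theorem \ref{thm:stab}). Section \ref{sec:lift} characterises the lifts whose shadow couplings are always supermartingales (Theorem \ref{thm:lift}). Section \ref{sec:drift} locates the martingale points of $\pi^D$ and gives the exact condition under which the increasing shadow coupling is a supermartingale. To our knowledge, the inequality for $p>1$ and the stability properties of $\pi^D$ in Theorem \ref{thm:stabD} are new even for compactly supported laws.

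\section{Preliminaries}

\subsection{Measures and potential functions}
Let $\sM$ be the set of finite Borel measures on $\R$, and $\sP$ the set of probability measures in $\sM$. \emph{No moments are assumed.} For $\eta\in\sM$ put $F_\eta(k)=\eta((-\infty,k])$ and
\[
P_\eta(k)=\int(k-x)^+\eta(dx),\qquad C_\eta(k)=\int(x-k)^+\eta(dx).
\]
Each potential is either identically $+\infty$, or finite and convex. In the finite case the right derivatives are $F_\eta$ and $F_\eta-\eta(\R)$ respectively. We write $\eta\le_{cd}\theta$ if $\eta(\R)=\theta(\R)$ and $P_\eta\le P_\theta$ in $[0,\infty]$. For integrable measures this is the usual convex-decreasing order.

Integrals $\int_t^k$ are oriented Lebesgue integrals, and $\|\cdot\|_p$ is the norm of $L^p(\R)$. Recall that $W(\eta,\eta')=\|F_\eta-F_{\eta'}\|_1$ for integrable measures of equal mass.

\subsection{Supermartingale couplings and lifts}
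For $x\in\R$ and $\theta\in\sP$ consider the condition
\begin{equation}\label{eq:super}
\int(y-x)^+\theta(dy)\le\int(x-y)^+\theta(dy)\qquad\text{in }[0,\infty].
\end{equation}
If the right side is finite, \eqref{eq:super} says that $\theta$ is integrable with mean at most $x$. Otherwise $P_\theta\equiv\infty$. In both cases \eqref{eq:super} implies $P_\theta(k)\ge(k-x)^+$ for all $k$.

Let $\Pi(\mu,\nu)$ be the set of couplings $\pi(dx,dy)=\mu(dx)\pi_x(dy)$ of $\mu,\nu\in\sP$. We write $\pi\in\Pi_S(\mu,\nu)$ if $(x,\pi_x)$ satisfies \eqref{eq:super} for $\mu$-a.e.\ $x$. We call $\pi$ a \emph{martingale on} $M$ if equality holds for $\mu$-a.e.\ $x\in M$. Integration in $x$ gives
\begin{equation}\label{eq:nec}
\Pi_S(\mu,\nu)\ne\emptyset\quad\Longrightarrow\quad\mu\le_{cd}\nu .
\end{equation}
This definition is deliberately wide. It covers the law of every pair $(X,Y)$ such that $\E[|Y|\mid\mathcal G]<\infty$ and $\E[Y\mid\mathcal G]\le X$ for some $\sigma$-field $\mathcal G\supseteq\sigma(X)$. Uniqueness and minimality will be proved in the wide class. The supermartingales we construct are of the narrower kind, with conditional laws on at most two points.

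As in \cite{BJ21}, a \emph{lift} of $\mu$ is a measure $\hat\mu(du,dx)=du\,\dot\mu_u(dx)$ on $[0,1]\times\R$, where $\dot\mu_u\in\sP$, whose second marginal is $\mu$. We put $\mu_u=\int_0^u\dot\mu_t\,dt$. For a coupling $\hat\gamma=\hat\mu(du,dx)\hat\gamma_{u,x}(dy)$ of $\hat\mu$ and $\nu$, set
\[
\nu_u^{\hat\gamma}=\hat\gamma([0,u]\times\R\times\cdot\,).
\]
We write $\hat\gamma\in\hat\Pi_S(\hat\mu,\nu)$ if $(x,\hat\gamma_{u,x})$ satisfies \eqref{eq:super} $\hat\mu$-a.e. The $(x,y)$-marginal of such a $\hat\gamma$ belongs to $\Pi_S(\mu,\nu)$.

\subsection{Dilations}
Let $T\subseteq\R$ be closed and non-empty. A \emph{gap} of $T$ is a connected component of $\R\setminus T$. Put $x_T^-=\sup(T\cap(-\infty,x])$ and $x_T^+=\inf(T\cap[x,\infty))$; at most one of these is infinite. For finite $c<d$ let
\[
\chi_{c,x,d}=\frac{d-x}{d-c}\,\delta_c+\frac{x-c}{d-c}\,\delta_d,
\]
and set $\chi_{x,x,x}=\delta_x$, $\chi_{c,x,\infty}=\delta_c$ and $\chi_{-\infty,x,d}=\delta_d$. Kellerer's dilation \cite{Kellerer}, extended to all such $T$, is the kernel $D_T(x)=\chi_{x_T^-,x,x_T^+}$. We write $\eta D_T=\int D_T(x)\,\eta(dx)$. Note that
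\begin{equation}\label{eq:mean}
\text{the mean of }D_T(x)\text{ is }\ x+(\inf T-x)^+-(x-\sup T)^+ .
\end{equation}

For $t\in T$ let
\[
g_T(x,k)=\int_t^k\big(F_{D_T(x)}-F_{\delta_x}\big).
\]
Direct computation shows that $g_T$ does not depend on $t$, and that it vanishes unless $x$ and $k$ lie in the same gap $(c,d)$. In that case it is positive and equals $(x\wedge k-c)(d-x\vee k)/(d-c)$, to be read as $x\wedge k-c$ if $d=\infty$ and as $d-x\vee k$ if $c=-\infty$. Comparing derivatives in $k$, and limits at $-\infty$ and $+\infty$ respectively, we find
\begin{align}
g_T(x,k)+(k-x)^+&=P_{D_T(x)}(k)+(\inf T-x)^+,\label{eq:gP}\\
g_T(x,k)+(x-k)^+&=C_{D_T(x)}(k)+(x-\sup T)^+.\label{eq:gC}
\end{align}

Let $\sB$ be the space of bounded Borel functions $f:\R\to\R$ that tend to $0$ at $-\infty$ and have a limit $f(\infty)$ at $+\infty$. Define $A_Tf$ to be $f$ on $T$, the average of $f$ on each bounded gap, $0$ on a gap that is unbounded below, and $f(\infty)$ on a gap that is unbounded above. For $\eta\in\sM$,
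\begin{equation}\label{eq:AD}
F_{\eta D_T}=A_TF_\eta\quad\text{except at the countably many left endpoints of gaps.}
\end{equation}
This is immediate for $\eta=\delta_x$, and the general case follows by integration.

\subsection{Convex hulls}
Let $\sB_+=\{f\in\sB:f(\infty)>0\}$, and denote the largest convex minorant of a function $H$ by $H^c$. For $f\in\sB_+$ set
\[
H_f(k)=\int_0^kf,\qquad h_f=H_f^c,\qquad w_f=H_f-h_f\ge0 .
\]
The next lemma is proved in Appendix \ref{sec:app}. Part (3) is the classical min-max formula of isotonic regression \cite{RWD}, here on the whole line.

\begin{lemma}\label{lem:hull}
Let $f\in\sB_+$.
\begin{enumerate}
\item The function $h_f$ is finite, and its right derivative is $F_{\rho_f}$ for some $\rho_f\in\sM$ of mass $f(\infty)$. Moreover $w_f=0$ on $T_f:=\supp\rho_f$.
\item If $\rho\in\sM$ has mass $f(\infty)$ and $\int_t^k(f-F_\rho)\ge0$ for all $t\in\supp\rho$ and $k\in\R$, then $\rho=\rho_f$.
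\item For all $y\in\R$,
\begin{equation}\label{eq:minmax}
F_{\rho_f}(y)=\inf_{b>y}\,\sup_{a\le y}\,\frac1{b-a}\int_a^bf .
\end{equation}
For $f\in\sB$ with $f(\infty)=0$ the right side is zero.
\end{enumerate}
\end{lemma}

\section{Shadows of finite measures and their stability}\label{sec:shadow}

\begin{defn}\label{def:shadow}
Let $\eta,\nu\in\sM$. If $\eta(\R)<\nu(\R)$, the \emph{shadow} of $\eta$ in $\nu$ is $S^\nu(\eta)=\nu-\rho_f$, where $f=F_\nu-F_\eta$. If $\eta(\R)=\nu(\R)$, it is $\nu$.
\end{defn}

For integrable measures $H_f$ differs from $P_\nu-P_\eta$ by a constant. Hence, by the potential formulae of \cite{BHN,BDN1,BN}, the definition agrees with the martingale, supermartingale and generalised shadows wherever these are defined. The following characterisation involves only integrals of bounded functions over bounded intervals.

\begin{lemma}\label{lem:char}
Let $\eta(\R)\le\nu(\R)$. Then $S^\nu(\eta)$ is the unique $\theta\in\sM$ such that $\theta\le\nu$, $\theta(\R)=\eta(\R)$ and
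\begin{equation}\label{eq:char}
\int_t^k(F_\theta-F_\eta)\ge0\qquad\text{for all }t\in\supp(\nu-\theta),\ k\in\R .
\end{equation}
If $\eta(\R)<\nu(\R)$, this integral equals $w_f(k)$, where $f=F_\nu-F_\eta$.
\end{lemma}

For $1\le p\le\infty$ let $\kappa_p$ be the norm of the operator $\xi\mapsto\xi-\int_0^1\xi$ on $L^p(0,1)$. Thus $1\le\kappa_p\le2$, with $\kappa_2=1$ and $\kappa_1=\kappa_\infty=2$. For $1<p<\infty$, Franchetti \cite{Franchetti} found the value
\[
\kappa_p=\max_{0\le a\le1}\big(a^{p-1}+(1-a)^{p-1}\big)^{1/p}\big(a^{q-1}+(1-a)^{q-1}\big)^{1/q},\qquad \tfrac1p+\tfrac1q=1,
\]
which the proofs do not use.

\begin{theorem}\label{thm:stab}
Let $\eta,\nu\in\sM$ with $\eta(\R)\le\nu(\R)$.
\begin{enumerate}
\item If $\eta',\nu'\in\sM$ have the same masses as $\eta,\nu$, then for $1\le p\le\infty$
\begin{equation}\label{eq:Lp}
\|F_{S^\nu(\eta)}-F_{S^{\nu'}(\eta')}\|_p\le\|F_\eta-F_{\eta'}\|_p+\kappa_p\|F_\nu-F_{\nu'}\|_p .
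\end{equation}
Neither constant can be lowered, even for martingale shadows of compactly supported measures.
\item If $\eta_n\to\eta$ and $\nu_n\to\nu$ weakly and $\eta_n(\R)\le\nu_n(\R)$, then $S^{\nu_n}(\eta_n)\to S^\nu(\eta)$ weakly.
\end{enumerate}
\end{theorem}

Both statements above rest on the following formula, proved in Section \ref{sec:var}. The directional derivative of the convex hull is non-linear in general; see Beare and Moon \cite{BM}. Along a curve, however, the two one-sided derivatives agree at almost every time, and this forces the derivative to be an averaging operator.

\begin{proposition}\label{prop:var}
Let $(t,k)\mapsto\phi_t(k)$ be bounded and Borel on $[0,\tau]\times\R$, with $\phi_t\in\sB$ for all $t$. Suppose that $f_t=f_0+\int_0^t\phi_s\,ds$ belongs to $\sB_+$ for all $t\in[0,\tau]$, and put $T_t=T_{f_t}$. Then the maps $(t,x)\mapsto x_{T_t}^\pm$ are Borel, and
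\[
F_{\rho_{f_\tau}}-F_{\rho_{f_0}}=\int_0^\tau A_{T_t}\phi_t\,dt\qquad\text{a.e.\ on }\R .
\]
\end{proposition}

\begin{proof}[Proof of Lemma \ref{lem:char}]
The case of equal masses is trivial. Otherwise apply Proposition \ref{prop:var} to $f_t=F_\nu-tF_\eta$ on $[0,1]$. Since $\rho_{f_0}=\nu$, \eqref{eq:AD} gives $S^\nu(\eta)=\int_0^1\eta D_{T_t}\,dt$. So $\theta=S^\nu(\eta)$ is a positive measure of mass $\eta(\R)$, and $\theta\le\nu$ by definition. As $F_\theta-F_\eta=f-F_{\rho_f}$, the integral in \eqref{eq:char} is $w_f(k)-w_f(t)=w_f(k)\ge0$. Uniqueness is Lemma \ref{lem:hull}(2) with $\rho=\nu-\theta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stab}]
(1) If $\eta(\R)=\nu(\R)$, the inequality follows from $\kappa_p\ge1$. Otherwise put $\phi=F_{\eta'}-F_\eta$ and $\psi=F_{\nu'}-F_\nu$; both vanish at $\pm\infty$. Proposition \ref{prop:var} with $f_t=F_\nu-F_\eta+t(\psi-\phi)$ yields
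\[
F_{S^{\nu'}(\eta')}-F_{S^\nu(\eta)}=\int_0^1\big[A_{T_t}\phi+(\psi-A_{T_t}\psi)\big]dt\qquad\text{a.e.}
\]
By Jensen's inequality $\|A_T\phi\|_p\le\|\phi\|_p$. The function $\psi-A_T\psi$ vanishes on $T$ and equals $\psi$ on unbounded gaps. On a bounded gap its $L^p$ norm is at most $\kappa_p$ times that of $\psi$ on the gap, by scaling. Hence $\|\psi-A_T\psi\|_p\le\kappa_p\|\psi\|_p$, and Minkowski's inequality gives \eqref{eq:Lp}.

If $\eta\le\nu$, then $S^\nu(\eta)=\eta$ by Lemma \ref{lem:char}. Taking $\nu=\nu'=\eta+\eta'$ shows that the constant $1$ is optimal. For $\kappa_p$, let $\xi\in C_c^1(-1,1)$ and $\bar\xi=\frac12\int\xi$. Put $\eta=3\delta_0$ and, for small $\varepsilon\ge0$,
\begin{align*}
\nu_\varepsilon&=(1+\varepsilon\xi'(k))1_{(-1,1)}(k)\,dk+\delta_{-1}+\delta_1,\\
\theta_\varepsilon&=(1+\varepsilon\xi'(k))1_{(-1,1)}(k)\,dk+(\tfrac12-\varepsilon\bar\xi)\delta_{-1}+(\tfrac12+\varepsilon\bar\xi)\delta_1 .
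\end{align*}
The measure $\theta_\varepsilon$ lives on $[-1,1]$ and has mass $3$ and mean $0$. So $P_{\theta_\varepsilon}-P_\eta$ is non-negative and vanishes on $\supp(\nu_\varepsilon-\theta_\varepsilon)=\{-1,1\}$. By Lemma \ref{lem:char}, $\theta_\varepsilon=S^{\nu_\varepsilon}(\eta)$. Now
\[
F_{\nu_\varepsilon}-F_{\nu_0}=\varepsilon\xi,\qquad F_{\theta_\varepsilon}-F_{\theta_0}=\varepsilon(\xi-\bar\xi)1_{[-1,1)} .
\]
The supremum over $\xi$ of the ratio of the second norm to the first is $\kappa_p$. For $p<\infty$ this follows by density. For $p=\infty$, take $|\xi|\le1$ with $\xi=1$ on most of $(-1,1)$ and $\xi=-1$ somewhere.

(2) The measures $\theta_n=S^{\nu_n}(\eta_n)\le\nu_n$ are tight. If $\theta_n\to\theta$ along a subsequence, then $\theta\le\nu$ and $\theta(\R)=\eta(\R)$. Every $t\in\supp(\nu-\theta)$ is a limit of points $t_n\in\supp(\nu_n-\theta_n)$. By bounded convergence, \eqref{eq:char} passes to the limit, so $\theta=S^\nu(\eta)$.
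\end{proof}

\subsection{Proof of Proposition \ref{prop:var}}\label{sec:var}
Write $H_t,h_t,w_t,\rho_t$ for the objects attached to $f_t$. Put $m_t=f_t(\infty)$ and $L=\sup_{t,k}|\phi_t(k)|$.

\emph{Step 1: regularity in $t$.} By \eqref{eq:minmax}, $\|F_{\rho_t}-F_{\rho_s}\|_\infty\le L|t-s|$. Hence $t\mapsto\rho_t(I)$ is continuous for every interval $I$. A compact interval misses $T_t$ exactly when it lies in a $\rho_t$-null open interval with rational endpoints. This shows that $(t,x)\mapsto x^\pm_{T_t}$ are Borel, and therefore so is $(t,k)\mapsto A_{T_t}\phi_t(k)$.

The relatively open sets $\{t:\rho_t([-K,K])>0\}$ increase with $K$ and cover $[0,\tau]$. So there is a $K$ such that every $T_t$ meets $[-K,K]$. The function $w_t-w_s$ is $2L|t-s|$-Lipschitz. It is non-positive on $T_t$ and non-negative on $T_s$, so it has a zero in $[-K,K]$. Thus
\[
|w_t(k)-w_s(k)|\le2L|t-s|(|k|+K),
\]
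and $t\mapsto w_t(k)$ and $t\mapsto h_t(k)$ are Lipschitz for each $k$.

Denote derivatives in $t$ by a dot. For a.e.\ $t\in(0,\tau)$ we have $\dot m_t=\phi_t(\infty)$ and, for all rational $k$, $\dot w_t(k)$ exists and $\dot H_t(k)=\int_0^k\phi_t$. The difference quotients are uniformly Lipschitz in $k$. So the same holds for all real $k$, and $\dot h_t=\dot H_t-\dot w_t$ is continuous. Fix such a $t$.

\emph{Step 2: the derivative.} If $k\in T_t$, the non-negative function $s\mapsto w_s(k)$ vanishes at $s=t$, so $\dot w_t(k)=0$. Thus $\dot h_t=\dot H_t$ on $T_t$.

Let $I$ be a gap of $T_t$. Since $h_t$ is affine on $I$, the function $h_s-h_t$ is convex on $I$. Divide by $s-t$, and let $s\downarrow t$ and $s\uparrow t$ in turn. We find that $\dot h_t$ is both convex and concave on $I$, hence affine. If $I$ is unbounded below, then $h_s'-h_t'=h_s'\ge0$ on $I$, and the same two limits show that $\dot h_t$ has slope $0$ there. If $I$ is unbounded above, then $h_s'-h_t'\le m_s-m_t$ on $I$, and they show that the slope is $\phi_t(\infty)$.

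These properties determine $\dot h_t$. A suitable primitive of $A_{T_t}\phi_t$ has them too, because averaging preserves the integral over each bounded gap. Therefore $\dot h_t(b)-\dot h_t(a)=\int_a^bA_{T_t}\phi_t$ for all $a<b$.

\emph{Step 3: integration.} Integrating in $t$ and using Fubini's theorem gives
\[
\int_a^b(F_{\rho_\tau}-F_{\rho_0})=\int_a^b\!\int_0^\tau A_{T_t}\phi_t(k)\,dt\,dk
\]
for all $a<b$, which is the claim. \qed

\section{Lifted shadow couplings for arbitrary marginals}\label{sec:lift}

Let $\mu,\nu\in\sP$ and let $\hat\mu$ be a lift of $\mu$. Put $\nu_u=S^\nu(\mu_u)$. For $u<1$ let $H_u,h_u,w_u$ be attached to $f_u=F_\nu-F_{\mu_u}$, and let $T(u)=\supp(\nu-\nu_u)$, a non-empty set. The \emph{lifted shadow coupling} is
\begin{equation}\label{eq:pihat}
\hat\pi(du,dx,dy)=\hat\mu(du,dx)\,D_{T(u)}(x)(dy).
\end{equation}
For integrable marginals its properties were established in \cite{BJ21}, \cite[Theorem 4.1]{BDN} and \cite[Theorem 5.2]{BN}. There every lift gives a supermartingale when $\mu\le_{cd}\nu$. In general this is no longer so.

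\begin{theorem}\label{thm:lift}
Let $\hat\mu$ be a lift of $\mu\in\sP$.
\begin{enumerate}
\item For every $\nu\in\sP$ and $u\in[0,1]$ we have $\nu_u^{\hat\pi}=\nu_u$. In particular $\hat\pi$ couples $\hat\mu$ and $\nu$, and $T(v)\subseteq T(u)$ for $u\le v<1$.
\item Suppose that $\mu\le_{cd}\nu$ and
\begin{equation}\label{eq:tame}
\int x^-\mu_u(dx)<\infty\qquad\text{for all }u<1 .
\end{equation}
Then $\hat\pi\in\hat\Pi_S(\hat\mu,\nu)$, and $P_{\nu_u}$ is finite for $u<1$. Every $\hat\gamma\in\hat\Pi_S(\hat\mu,\nu)$ satisfies $\nu_u\le_{cd}\nu_u^{\hat\gamma}$ for all $u$. If $\nu_u^{\hat\gamma}=\nu_u$ for all $u$, then $\hat\gamma=\hat\pi$.
\item If \eqref{eq:tame} fails, there is a $\nu\ge_{cd}\mu$ such that no $\hat\gamma\in\hat\Pi_S(\hat\mu,\nu)$ satisfies $\nu^{\hat\gamma}_u=\nu_u$ for all $u$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) For $u<1$ apply Proposition \ref{prop:var} on $[0,u]$ with $\phi_t=-F_{\dot\mu_t}$. It shows that the kernel in \eqref{eq:pihat} is measurable and, by \eqref{eq:AD}, that
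\[
\nu_u=\int_0^u\dot\mu_tD_{T(t)}\,dt=\nu_u^{\hat\pi}.
\]
Letting $u\uparrow1$ shows that the probability measure $\nu_1^{\hat\pi}$ is dominated by $\nu$, hence equal to it. Since $\nu_u$ increases with $u$, the sets $T(u)$ decrease.

We record a consequence. A point of $T(u)$ serves as base point both in \eqref{eq:char} and in the definition of $g_{T(t)}$ for every $t\le u$. By Fubini's theorem,
\begin{equation}\label{eq:wg}
w_u(k)=\int_{[0,u]\times\R}g_{T(t)}(x,k)\,\hat\mu(dt,dx),\qquad u<1 .
\end{equation}

(2) Fix $u<1$. From \eqref{eq:wg} and \eqref{eq:gP},
\begin{equation}\label{eq:up}
w_u+P_{\mu_u}=P_{\nu_u}+\alpha_u,\qquad\text{where }\alpha_u=\int_{[0,u]\times\R}(\inf T(t)-x)^+\hat\mu(dt,dx).
\end{equation}
We claim that $\alpha_u=0$. Suppose first that $P_\nu\equiv\infty$. Since $P_{\mu_u}$ is finite, $H_u(k)\to-\infty$ as $k\to-\infty$. So $h_u\le H_u$ is not constant on any left half-line. Hence $T(u)$, and with it each $T(t)$ for $t\le u$, is unbounded below, and $\alpha_u=0$. Suppose next that $P_\nu$ is finite. Then $H_u=c+P_\nu-P_{\mu_u}\ge c$ for a constant $c$, so $h_u\ge c$ and $w_u\le P_\nu-P_{\mu_u}$. Now \eqref{eq:up} gives $\alpha_u\le P_\nu(k)$ for all $k$, and again $\alpha_u=0$.

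Thus $x\ge\inf T(u)$ for $\hat\mu$-a.e.\ $(u,x)$, and $\hat\pi\in\hat\Pi_S(\hat\mu,\nu)$ by \eqref{eq:mean}. Also $P_{\nu_u}=P_{\mu_u}+w_u$ is finite for $u<1$.

Let $\hat\gamma\in\hat\Pi_S(\hat\mu,\nu)$ and $\theta=\nu_u^{\hat\gamma}$, so that $\theta\le\nu$ and $P_\theta\ge P_{\mu_u}$. To prove $\nu_u\le_{cd}\theta$ we may assume that $u<1$ and that $P_\theta$ is finite. The function $H_u-(P_\theta-P_{\mu_u})$ has right derivative $F_{\nu-\theta}$, so it is a convex minorant of $H_u$. It therefore lies below $h_u$. This reads $w_u\le P_\theta-P_{\mu_u}$, that is, $P_{\nu_u}\le P_\theta$.

Now suppose that $\nu_u^{\hat\gamma}=\nu_u$ for all $u$. Then $\hat\gamma$ and $\hat\pi$ have the same $(u,y)$-marginal. For a.e.\ $u$, with $T=T(u)$, we therefore have $\int\hat\gamma_{u,x}\,\dot\mu_u(dx)=\dot\mu_uD_T$. For a.e.\ $u$ we also know that $P_{\dot\mu_u}$ is finite, and that $x\ge\inf T$ and $P_{\hat\gamma_{u,x}}\ge(\cdot-x)^+$ for $\dot\mu_u$-a.e.\ $x$. Fix such a $u$. For $k\in T$, \eqref{eq:gP} gives
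\[
\int P_{\hat\gamma_{u,x}}(k)\,\dot\mu_u(dx)=P_{\dot\mu_uD_T}(k)=\int(k-x)^+\dot\mu_u(dx)<\infty .
\]
Apply this on a countable dense subset of $T$. It follows that, for $\dot\mu_u$-a.e.\ $x$, the law $\hat\gamma_{u,x}$ is carried by $T$ and $P_{\hat\gamma_{u,x}}=(\cdot-x)^+=P_{D_T(x)}$ on $T$. Both potentials are affine on each gap, with slope $0$ or $1$ on the unbounded ones. So they agree everywhere, and $\hat\gamma_{u,x}=D_T(x)$.

(3) Choose $u<1$ with $P_{\mu_u}\equiv\infty$, and $N$ with $\hat\mu((u,1]\times(-\infty,N))>0$. Let $\nu=\mu_u+(1-u)\delta_N$. Then $P_\nu\equiv\infty$, so $\mu\le_{cd}\nu$, and $\nu_u=\mu_u$ by Lemma \ref{lem:char}. A coupling with $\nu_u^{\hat\gamma}=\mu_u$ sends all of $(u,1]\times\R$ to $N$. It violates \eqref{eq:super} on a set of positive measure.
\end{proof}

\section{Construction and characterisation of $\pi^D$}\label{sec:main}

We use the monotonicity conditions of Nutz and Stebegg \cite{NS}, who call them second-order right-monotonicity and first-order left-monotonicity.

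\begin{defn}\label{def:mon}
A coupling $\pi\in\Pi_S(\mu,\nu)$ is \emph{monotone} if there are Borel sets $\Gamma\subseteq\R^2$ and $M\subseteq\R$ such that $\pi(\Gamma)=1$, $\pi$ is a martingale on $M$, and the following hold whenever $(x',y')\in\Gamma$ and $x'<x$:
\begin{enumerate}
\item[(i)] if $(x,y_1),(x,y_2)\in\Gamma$, then $y'\notin(y_1,y_2)$;
\item[(ii)] if $(x,y)\in\Gamma$ and $x\notin M$, then $y'\le y$.
\end{enumerate}
\end{defn}

Fix $\mu,\nu\in\sP$. Let $G_\mu$ be the right-continuous quantile function of $\mu$, and put $x_u=G_\mu(1-u)$ for $u\in(0,1)$. From now on $\hat\mu=du\,\delta_{x_u}(dx)$ is the decreasing lift, so that $F_{\mu_u}=(F_\mu-1+u)^+$. The measure $\mu_u$ lives on $[x_u,\infty)$, so \emph{this lift always satisfies} \eqref{eq:tame}. The measure $\mu-\mu_u$ lives on $(-\infty,x_u]$, so the functions
\[
\Delta(k)=\int_0^k(F_\nu-F_\mu),\qquad \sE_u=\Delta+C_{\mu-\mu_u}
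\]
are finite. Let $(R(u),S(u))$ be the largest open interval containing $x_u$ on which $\sE_u^c$ is affine. If there is no such interval, put $R(u)=S(u)=x_u$. Define
\begin{equation}\label{eq:piD}
\pi^D(dx,dy)=\int_0^1\delta_{x_u}(dx)\,\chi_{R(u),x_u,S(u)}(dy)\,du .
\end{equation}

The right derivative of $\sE_u$ is $F_\nu-F_{\mu_u}-(1-u)$, so $\sE_u-H_u$ is affine. Consequently
\begin{equation}\label{eq:RS}
w_u=\sE_u-\sE_u^c,\qquad R(u)=(x_u)^-_{T(u)},\qquad S(u)=(x_u)^+_{T(u)},
\end{equation}
and $\pi^D$ is the $(x,y)$-marginal of \eqref{eq:pihat}. For integrable $\mu\le_{cd}\nu$, $\sE_u$ is the function used in \cite{BDN} up to a constant, and \eqref{eq:piD} is the coupling of \cite[Theorem 6.1]{BDN}.

For $\pi\in\Pi(\mu,\nu)$ and $z\in\R$ write $\theta^\pi_z=\pi((z,\infty)\times\cdot\,)$.

\begin{theorem}\label{thm:main}
Let $\mu$ and $\nu$ be arbitrary Borel probability measures on $\R$.
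\begin{enumerate}
\item The measure $\pi^D$ belongs to $\Pi(\mu,\nu)$, and its distribution function is \eqref{eq:cdf}.
\item The following are equivalent: $\Pi_S(\mu,\nu)\ne\emptyset$; $\mu\le_{cd}\nu$; $R>-\infty$ a.e.; $\pi^D\in\Pi_S(\mu,\nu)$.
\item For $\pi\in\Pi_S(\mu,\nu)$ the following are equivalent:
\begin{enumerate}
\item[(a)] $\pi=\pi^D$;
\item[(b)] $\theta_z^\pi=S^\nu(\mu|_{(z,\infty)})$ for all $z\in\R$;
\item[(c)] $\theta^\pi_z\le_{cd}\theta^{\gamma}_z$ for all $z\in\R$ and all $\gamma\in\Pi_S(\mu,\nu)$;
\item[(d)] $\pi$ is monotone.
\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{proof}
For $z\in\R$ put $u(z)=1-F_\mu(z)$. The set $\{v:x_v>z\}$ is $(0,u(z))$ up to an endpoint, so $\mu|_{(z,\infty)}=\mu_{u(z)}$. Theorem \ref{thm:lift}(1) gives $\pi^D\in\Pi(\mu,\nu)$ and
\begin{equation}\label{eq:thetaD}
\theta_z^{\pi^D}=\nu_{u(z)}=S^\nu(\mu|_{(z,\infty)}).
\end{equation}

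(1) By \eqref{eq:thetaD} the left side of \eqref{eq:cdf} is $F_{\nu-\nu_{u(z)}}(y)$. Apply Lemma \ref{lem:hull}(3) to $f=F_\nu-(F_\mu-F_\mu(z))^+$.

(2) The first condition implies the second by \eqref{eq:nec}. By \eqref{eq:mean} and \eqref{eq:RS}, the third says that $\hat\pi\in\hat\Pi_S(\hat\mu,\nu)$. So it follows from the second by Theorem \ref{thm:lift}(2), and it implies the fourth. The fourth implies the first.

(3) Here the conditions in (2) hold. A coupling is determined by the measures $\theta_z^\pi$, so (a) and (b) are equivalent by \eqref{eq:thetaD}.

(a)$\Rightarrow$(c). Given $\gamma\in\Pi_S(\mu,\nu)$, the measure $\hat\gamma=\hat\mu(du,dx)\gamma_x(dy)$ belongs to $\hat\Pi_S(\hat\mu,\nu)$, and $\nu^{\hat\gamma}_{u(z)}=\theta_z^\gamma$. Apply Theorem \ref{thm:lift}(2).

(c)$\Rightarrow$(b). Both $\pi$ and $\pi^D$ satisfy (c), so $P_{\theta_z^\pi}=P_{\nu_{u(z)}}$. If $u(z)<1$, this potential is finite and determines the measure. If $u(z)=1$, both measures equal $\nu$.

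(a)$\Rightarrow$(d). The measure $\hat\pi$ is carried by the triples $(u,x_u,y)$ with $y\in\{R(u),S(u)\}\cap\R$. For these, $y\in T(u)$ and $R(u)\le y\le S(u)$. Take a $\sigma$-compact set of such triples with full measure, and let $\Gamma$ be its projection onto the last two coordinates. Let $M$ be the complement of $\{x_u:S(u)=\infty\}$; it is Borel because $u\mapsto x_u$ is monotone. For a.e.\ $u$ with $x_u\in M$ both $R(u)$ and $S(u)$ are finite, so $\pi^D$ is a martingale on $M$.

Let $(x',y')\in\Gamma$ come from the parameter $u'$, and let $x>x'$. For every $u$ with $x_u=x$ we have $u<u'$, and so $y'\in T(u')\subseteq T(u)$. Hence $y'\le R(u)$ if $y'\le x$, and $y'\ge S(u)$ if $y'\ge x$. It follows that the section $\Gamma_x$ lies in $[y',\infty)$ in the first case and in $(-\infty,y']$ in the second. This proves (i). If $x\notin M$, then $S(u)=\infty$ for one such $u$. The second case is then impossible, which proves (ii).

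(d)$\Rightarrow$(b). Fix $z$, and put $\eta=\mu|_{(z,\infty)}$ and $\theta=\theta_z^\pi$. By Lemma \ref{lem:char} it suffices to check \eqref{eq:char}. Let $t\in\supp(\nu-\theta)$. Since $\nu-\theta=\pi((-\infty,z]\times\cdot\,)$, every neighbourhood of $t$ contains a point $y'$ with $(x',y')\in\Gamma$ for some $x'\le z$. Let $x>z$. By (i), $\Gamma_x$ cannot have points strictly on both sides of $t$. By (ii), $\Gamma_x\subseteq[t,\infty)$ if $x\notin M$. So for $\eta$-a.e.\ $x$ one of two cases occurs.

In the first case $\pi_x$ is carried by $[t,\infty)$. The right side of \eqref{eq:super} is then finite, so $\pi_x$ is integrable with mean in $[t,x]$. By Jensen's inequality,
\[
\int_t^k(F_{\pi_x}-F_{\delta_x})=P_{\pi_x}(k)-(k-x)^+\ge0\qquad\text{for all }k .
\]
In the second case $\pi_x$ is carried by $(-\infty,t]$ and \eqref{eq:super} is an equality. Its left side is finite, so $\pi_x$ is integrable with mean $x\le t$, and
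\[
\int_t^k(F_{\pi_x}-F_{\delta_x})=C_{\pi_x}(k)-(x-k)^+\ge0\qquad\text{for all }k .
\]
These integrals are bounded by $|k-t|$. Integrating them against $\eta(dx)$ gives \eqref{eq:char}.
\end{proof}

\begin{remark}[Optimality]
If $P_\nu\equiv\infty$, no strictly decreasing convex function is $\nu$-integrable, so the class of costs in \cite[Definition 6.2]{BDN} is empty. Property (c) provides a substitute. Let $\mu\le_{cd}\nu$, let $\sigma$ be a $\sigma$-finite measure on $\R^2$, and put
\[
c(x,y)=\int1_{\{z<x\}}(k-y)^+\sigma(dz,dk).
\]
Then $\int c\,d\pi=\int P_{\theta_z^\pi}(k)\,\sigma(dz,dk)$, so $\pi^D$ minimises this cost over $\Pi_S(\mu,\nu)$. If the minimum is finite and $\sigma$ charges every non-empty open subset of $\{F_\mu>0\}\times\R$, there is no other minimiser. Indeed, if $\pi\ne\pi^D$, then $P_{\theta^\pi_z}(k)>P_{\nu_{u(z)}}(k)$ at some $(z_0,k_0)$ with $F_\mu(z_0)>0$. Both sides decrease in $z$ and increase in $k$. By monotone convergence in $z$ on the left and continuity in $k$ on the right, the strict inequality persists on a non-degenerate rectangle $[z_0,z_1]\times[k_0,k_1]$.
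\end{remark}

\subsection{Stability of $\pi^D$}
Under weak convergence, quantile functions converge outside a countable set. The kernels of $\pi^D$ behave in the same way. For comparison, \cite[Proposition 2.9]{JP} treats martingale shadow couplings with general lifts. It gives convergence in probability of the supporting functions, assuming Wasserstein convergence of the data and total variation convergence of the lifts.

\begin{theorem}\label{thm:stabD}
Let $\mu,\nu\in\sP$, and write $F^D_{\mu,\nu}$ for the distribution function of $\pi^D$.
\begin{enumerate}
\item For all $\mu',\nu'\in\sP$,
\[
\sup_{\R^2}|F^D_{\mu,\nu}-F^D_{\mu',\nu'}|\le2\|F_\mu-F_{\mu'}\|_\infty+\|F_\nu-F_{\nu'}\|_\infty .
\]
\item There is a countable set $E$, depending only on $(\mu,\nu)$, with the following property. If $\mu^n\to\mu$ and $\nu^n\to\nu$ weakly and $u\in(0,1)\setminus E$, then $x^n_u\to x_u$ and
\[
\chi_{R^n(u),x^n_u,S^n(u)}\to\chi_{R(u),x_u,S(u)}\quad\text{weakly}.
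\]
If moreover $R(u)<S(u)$, then $R^n(u)\to R(u)$ and $S^n(u)\to S(u)$ in $[-\infty,\infty]$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (1) is immediate from \eqref{eq:cdf}.

For (2), let $E$ consist of the discontinuities of $u\mapsto x_u$ and of the numbers $u_J=\inf\{v:T(v)\cap J=\emptyset\}$, where $J$ runs through the compact intervals with rational endpoints. Fix $u\notin E$. Quantile functions converge at continuity points of the limit, so $x^n_u\to x_u$ and $\mu_u^n\to\mu_u$ weakly. By Theorem \ref{thm:stab}(2), $\nu_u^n\to\nu_u$ weakly. Hence every point of $T(u)$ is a limit of points of $T^n(u)$. Using such points as base points in \eqref{eq:char}, we see that $w^n_u\to w_u$ locally uniformly.

If $x_u\in T(u)$, then $\dist(x_u^n,T^n(u))\to0$. Since $\int|y-x|\,D_T(x)(dy)\le2\dist(x,T)$, the kernels converge to $\delta_{x_u}$.

Otherwise $R(u)<x_u<S(u)$. Given $k\in(R(u),S(u))$, choose a rational interval $J\subseteq(R(u),S(u))$ with $k$ and $x_u$ in its interior. Then $u_J\le u$, and $u_J<u$ because $u\notin E$. For all $v<u$ close to $u$ we thus have $T(v)\cap J=\emptyset$ and $x_v\in J$, so $g_{T(v)}(x_v,k)>0$. By \eqref{eq:wg}, $w_u(k)>0$. As $w_u^n$ vanishes on $T^n(u)$, each compact subset of $(R(u),S(u))$ misses $T^n(u)$ for large $n$. The finite endpoints of $(R(u),S(u))$ are limits of points of $T^n(u)$. Therefore $R^n(u)\to R(u)$ and $S^n(u)\to S(u)$. At most one of the limits is infinite, so the kernels converge.
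\end{proof}

\begin{remark}
Part (2) shows that $(\mu,\nu)\mapsto\pi^D$ is weakly continuous on $\sP\times\sP$. It is the only continuous extension of the map constructed in \cite{NS,BDN}, because compactly supported pairs in convex order are weakly dense. To see this, take $\mu,\nu$ supported in $[-K,K]$, and replace $\nu$ by $\tilde\nu=(1-\varepsilon)\nu+\varepsilon\chi_{-N,z,N}$, with $z$ chosen so that $\mu$ and $\tilde\nu$ have the same mean. Then $P_\mu\le P_{\tilde\nu}$ holds outside $[-K,K]$ by Jensen's inequality, and on $[-K,K]$ once $N$ is large.

Part (1) applies to the empirical measures of $n$ independent observations from each marginal, which need not be ordered. By the Dvoretzky--Kiefer--Wolfowitz inequality \cite{Massart}, the resulting estimate of $F^D_{\mu,\nu}$ has expected uniform error at most $4/\sqrt n$, for all $\mu$ and $\nu$.
\end{remark}

\section{Martingale points and the increasing coupling}\label{sec:drift}

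We keep the notation of Section \ref{sec:main}. By \eqref{eq:mean}, the downward drift of the kernel at $u$ is $\beta(u)=(x_u-\sup T(u))^+$. For integrable $\mu\le_{cd}\nu$ it was determined in \cite[Section 5]{BDN}, and its integral is the difference of the means. In general put
\[
\ell=\liminf_{k\to\infty}\Delta(k),\qquad e(u)=\inf_\R\sE_u .
\]

\begin{proposition}\label{prop:drift}
Let $\mu,\nu\in\sP$. If $\ell=-\infty$, then $\beta\equiv0$. Otherwise $e$ is finite and locally absolutely continuous on $(0,1)$, $\beta=-e'$ a.e., and
\[
\int_0^1\beta(u)\,du=\ell-\inf_\R\Delta\ \in[0,\infty].
\]
\end{proposition}

\begin{proof}
We have $\sE_u=\Delta$ on $[x_u,\infty)$, and $\sE_u(k)\to\infty$ as $k\to-\infty$. The right derivative of $\sE_u^c$ at $k$ is $-(\nu-\nu_u)((k,\infty))$. If $\ell=-\infty$, then $\sE^c_u$ is not constant on any right half-line, so $\sup T(u)=\infty$ and $\beta(u)=0$.

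Let $\ell>-\infty$. Then $e(u)$ is finite. It is also the infimum of the non-increasing function $\sE_u^c$, so $\sE_u^c=e(u)+C_{\nu-\nu_u}$. By \eqref{eq:RS}, for $0<u<v<1$,
\[
w_v-w_u+C_{\mu_v-\mu_u}=C_{\nu_v-\nu_u}+e(u)-e(v),
\]
and all terms are finite. Integrating \eqref{eq:gC} over $(u,v)$ and using \eqref{eq:wg} gives the same identity with $\int_u^v\beta$ in place of $e(u)-e(v)$. Hence $\int_u^v\beta=e(u)-e(v)$.

As $v\uparrow1$ we have $\sE_v\downarrow\Delta$, so $e(v)\downarrow\inf\Delta$. It remains to show that $e(0+)=\ell$. Clearly $e(u)\le\ell$. Given $c<\ell$, choose $K_0<K$ such that $F_\nu(K_0)\le\frac12$ and $\Delta\ge c$ on $[K,\infty)$. Then $\sE_u\ge c$ on $[K,\infty)$. For $u\le\frac12$ the slope of $\sE_u$ is at most $F_\nu-1+u\le u1_{(K_0,\infty)}$. Therefore $e(u)\ge c-u(K-K_0)$, and $e(0+)\ge c$.
\end{proof}

\begin{cor}\label{cor:crit}
Let $\mu,\nu\in\sP$.
\begin{enumerate}
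\item The lifted shadow coupling of the decreasing lift is a martingale if and only if $\mu\le_{cd}\nu$ and $\liminf_{k\to\infty}\Delta(k)=\inf\Delta$.
\item The lifted shadow coupling of the increasing lift $du\,\delta_{G_\mu(u)}(dx)$ is a supermartingale if and only if $\liminf_{k\to-\infty}\Delta(k)=\inf\Delta$.
\end{enumerate}
\end{cor}

\begin{proof}
By Proposition \ref{prop:drift}, $\beta=0$ a.e.\ exactly when $\ell=\inf\Delta$. With Theorem \ref{thm:main}(2) this gives (1). The reflection $x\mapsto-x$ preserves \eqref{eq:char}, so it commutes with taking shadows. It exchanges the two lifts, exchanges upward and downward drift, and replaces $\Delta(k)$ by $\Delta(-k)$. This gives (2).
\end{proof}

If $P_\nu$ is finite, the condition in (2) is equivalent to $\mu\le_{cd}\nu$. In general it is strictly stronger.

\begin{example}\label{ex:pareto}
Let $\mu$ have density $k^{-2}$ on $(-\infty,-1]$, and let $\nu$ be the image of $\mu$ under $x\mapsto x/2$. Then $P_\nu\equiv\infty$, so $\mu\le_{cd}\nu$. We claim that
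\[
x_u=-\frac1{1-u},\qquad R(u)=-\frac{2-u}{2(1-u)^2},\qquad S(u)=-\frac{2-u}2 .
\]
With these values, $\theta=\nu|_{[R(u),S(u)]}$ and $\mu_u$ both have mass $u$ and first moment $\log(1-u)$. Moreover $\theta\le\mu_u$ on $[x_u,-1]$ and $\theta\ge\mu_u$ elsewhere. So $P_\theta\ge P_{\mu_u}$, with equality outside $(R(u),S(u))$. Lemma \ref{lem:char} gives $\theta=\nu_u$, and the claim follows from \eqref{eq:RS}. Thus $\pi^D$ is a martingale with two-point kernels, although $\nu$ is stochastically strictly larger than $\mu$.

On the other hand, Lemma \ref{lem:char} shows that $S^\nu(\mu|_{(-\infty,z)})=\nu|_{(-\infty,z/2)}$. The increasing shadow coupling is therefore $Y=X/2>X$. The support conditions of $\pi^I$ in \cite{NS} are those of Definition \ref{def:mon} with $x'<x$ replaced by $x'>x$. The proof of (d)$\Rightarrow$(b) applies to them unchanged, with $(-\infty,z)$ in place of $(z,\infty)$. A supermartingale coupling satisfying these conditions would thus have to be $Y=X/2$, and so none exists.
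\end{example}

\appendix
\section{Convex hulls: proof of Lemma \ref{lem:hull}}\label{sec:app}

We drop the subscript $f$ from $H$, $h$ and $w$, and put $m=f(\infty)$.

(1) For $s\in(0,m)$ the function $H(k)-sk$ tends to $\infty$ as $|k|\to\infty$. Let $k_s$ be a minimiser. The line of slope $s$ through $(k_s,H(k_s))$ lies below $H$. Hence $h$ is finite and $s\in\partial h(k_s)$. Since $h\le H$, and $H(k)/k$ tends to $0$ at $-\infty$ and to $m$ at $+\infty$, all slopes of $h$ lie in $[0,m]$. So the right derivative $h'_+$ is the distribution function of a measure $\rho_f$ of mass $m$.

If $w(k)>0$, then on a small interval around $k$ the chord of $h$ lies below $H$. Replacing $h$ by this chord on the interval gives a convex minorant of $H$. By maximality $h$ is affine there, and $k\notin T_f$.

(2) Fix $t\in\supp\rho$ and put $g(k)=H(k)-\int_t^k(f-F_\rho)$. Then $g$ is convex with $g'_+=F_\rho$, and $g\le H$. For $t'\in\supp\rho$ the hypothesis applies to both $\int_t^{t'}$ and $\int_{t'}^t$, so $g(t')=H(t')$. Hence $h-g$ is non-negative and vanishes on $\supp\rho$. It is convex on each gap of $\supp\rho$, so it vanishes on the bounded gaps. On an unbounded gap its slope tends to $0$ at the infinite end. By convexity it is then largest at the finite endpoint, where it is zero. Thus $h=g$ and $\rho=\rho_f$.

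(3) Let $J$ be the right side of \eqref{eq:minmax}, and allow $m=0$ for the moment. Letting $a\to-\infty$ shows that $J\ge0$. For $\varepsilon>0$ there is a constant $C$ with $\int_a^bf\le(m+\varepsilon)(b-a)+C$ for all $a<b$. Letting $b\to\infty$ and then $\varepsilon\downarrow0$ shows that $J\le m$. This settles the case $m=0$.

Let $m>0$ and $q=h'_+(y)$. If $0<s<q$, then $k_s\le y$ and $H(b)-H(k_s)\ge s(b-k_s)$ for all $b>y$, so $J\ge s$. If $q<s<m$, then $k_s>y$ and $H(k_s)-H(a)\le s(k_s-a)$ for all $a\le y$, so $J\le s$. Together with $0\le J\le m$, this gives $J=q$. \qed

\end{document}
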